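\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\MH}{\mathcal{H}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bT}{\mathbf{T}}

\begin{document}
\title{Usage-Constrained Sequential Hypothesis Test: Feasibility, Critical Horizon and the Optimal Sample Size up to $o(1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fusion center tests two hypotheses by querying one of several sensors at a time, under bounds on the error probabilities, on the mean sensor usages and, possibly, on the horizon. Li, Li, Wang and Liu showed that a Bayes test minimizes the expected sample size, provided that multipliers can be found which make the constraints tight. We remove this hypothesis and, for small error probabilities, determine when the problem is feasible and what its optimum is. Feasibility and the first-order optimum are given, uniformly in the horizon and the budgets, by an explicit linear program that involves both Kullback--Leibler and R\'enyi divergences. Every strictly feasible instance is solved exactly by an initial lottery among a bounded number of probability ratio tests. If some sensor is unconstrained and the log-likelihood ratios are nonarithmetic, we obtain the infinite-horizon optimum up to an additive $o(1)$. There is also a sharp critical horizon. Above it, the deadline costs $o(1)$ samples. Below it, the deadline costs a fixed fraction of the sample size or cannot be met.
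\end{abstract}

\begin{IEEEkeywords}
Sequential hypothesis test, online sensor selection, sensor usages, finite horizon, linear programming, renewal theory.
\end{IEEEkeywords}

\section{Introduction}

In a network of heterogeneous sensors, the sensor that confirms one hypothesis fastest need not be the best one for confirming the other. A fusion center that reads one sensor at a time should therefore choose according to the data seen so far. Two restrictions commonly accompany this choice. Some sensors may be used only a limited number of times on average, and the decision may be due by a deadline.

Usage constraints were studied for offline random selection in \cite{Bai}. The online problem was formulated by Li, Li, Wang and Liu \cite{LLWL}, for finite and infinite horizons. Their main result \cite[Theorem 3]{LLWL} states that a sequential probability ratio test (SPRT), with the sensor chosen as a function of the likelihood ratio, is optimal \emph{if} its multipliers make the error constraints and the penalized usage constraints hold with equality. Similar sufficient conditions without usage constraints appear in \cite{Novikov}. Such multipliers need not exist. The theorem also leaves open whether the constraints can be met within a given horizon, and how many samples are needed. On the last point, \cite{LLWL} gives an approximate infinite-horizon lower bound and observes a constant gap in simulations.

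First-order asymptotics for online selection go back to Chernoff \cite{Chernoff}; see \cite{NJ,NAV}, and \cite{NV,VCG} for unequal sampling costs. The closest result with budgets is that of Hsu and Wang \cite{HW}, who found the error exponent region under expected budgets for each hypothesis, with no deadline. With a deadline and no budgets, Hayashi \cite{Hayashi} showed that adaptive selection does not improve the Hoeffding exponents. For one sensor, Lalitha and Javidi \cite{LJ} showed that a rarely used second stage recovers sequential exponents. Finer expansions without budgets or deadlines are due to Lorden \cite{Lorden} for one sensor, and to Keener \cite{Keener80,Keener84}, Lalley and Lorden \cite{LL}, and Peng and Cheng \cite{PC} for several. To our knowledge, the interaction between a deadline and usage budgets has not been determined even to first order.

The contributions of this paper are the following.
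\begin{itemize}
\item We solve the finite-horizon problem to first order, including its feasibility region, by a linear program with two variables per sensor (Theorem~\ref{thm:lp}). A deterministic test attains the bound. It spends the fastest sensors first, and disregards the budgets on rare sample paths.
\item We replace the multiplier hypothesis of \cite{LLWL} by strict feasibility, and obtain a necessary and sufficient condition for exact optimality (Theorem~\ref{thm:exact}). Theorem~\ref{thm:lp} gives an explicit criterion for strict feasibility.
\item We find the infinite-horizon optimum up to $o(1)$, uniformly in the budgets, and the critical horizon above which the same expansion holds with a deadline (Theorem~\ref{thm:main}). The best sensor need not be unique. This matters because active usage constraints typically price several sensors into a tie.
\end{itemize}

Section II states the problem, and Section III proves the three theorems. Section IV gives the limits of the optimal multipliers. Section V contains closed-form examples, and Section VI concludes.

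\section{Problem Formulation}

The hypotheses $\MH_0,\MH_1$ have priors $\pi_0,\pi_1>0$. Under $\MH_i$, sensor $\ell\in\Pi=\{1,\dots,K\}$ produces independent samples with density $f_i^\ell$ with respect to some dominating measure. We assume that the two laws of each sensor are distinct and mutually absolutely continuous, and that $l_\ell=\log(f_1^\ell/f_0^\ell)$ has a finite second moment under both. Put $D_1^\ell=\E_1l_\ell$ and $D_0^\ell=-\E_0l_\ell$. Let $D_{\min}$ and $D_{\max}$ be the extremes of these $2K$ positive numbers.

A procedure consists of a selection strategy $(\delta_t)$, a stopping time $\tau\ge0$ with finite mean, and a decision $d\in\{0,1\}$. It may use an independent random seed. Let $\mathcal F_t$ be generated by the seed and the first $t$ samples, and let $U_\ell=\sum_{t\le\tau}1_{\{\delta_t=\ell\}}$. Write $\E=\pi_0\E_0+\pi_1\E_1$. Given budgets $\bT=(T^\ell)_{\ell\in\Omega}$, with $\Omega\subseteq\Pi$ and $T^\ell>0$, and a horizon $N\le\infty$, the problem of \cite{LLWL} is
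\begin{equation}\tag{P1}\label{P1}
\begin{array}{ll}
\text{minimize}&\E\tau\\
\text{subject to}&\Prob_0(d=1)\le\alpha,\quad \Prob_1(d=0)\le\beta,\quad \tau\le N,\\
&\E U_\ell\le T^\ell,\quad\ell\in\Omega .
\end{array}
\end{equation}
Put $h_1=\log(1/\alpha)$, $h_0=\log(1/\beta)$, $\bh=(h_0,h_1)$ and $h=h_0+h_1$. Denote the infimum by $S_N=S_N(\bh,\bT)$, with $S_N=\infty$ if no procedure is feasible. We call \eqref{P1} \emph{strictly feasible} if some feasible procedure satisfies the error and usage constraints strictly.

Asymptotic statements refer to $h\to\infty$ in the range
\begin{equation}\label{range}
\min(h_0,h_1)\ge\omega h,\qquad T^\ell\ge\omega\quad(\ell\in\Omega),
\end{equation}
where $\omega>0$ is arbitrary and fixed. Their error terms are uniform over this range. The \emph{proportional regime} is the special case
\begin{equation}\label{prop}
\bh=M\bar\bh,\qquad \bT=M\bar\bT,\qquad N=\lceil M\bar N\rceil,\qquad M\to\infty,
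\end{equation}
with fixed positive $\bar\bh,\bar\bT$ and $\bar N\le\infty$. Throughout,
\[
\varepsilon=h^{-1/4},\qquad \Delta=\lceil h^{2/3}\rceil,\qquad t_1=\lceil h/D_{\min}\rceil .
\]

Let $L_t=\sum_{k\le t}l_{\delta_k}(X_k)$ be the log-likelihood ratio (LLR), with sampling continued after $\tau$ when convenient. Put $L^1_t=L_t$, $L^0_t=-L_t$ and $I_t^i=\sum_{k\le t}D_i^{\delta_k}$. For $s\in[0,1]$, let
\[
C_\ell(s)=-\log\int(f_0^\ell)^{1-s}(f_1^\ell)^s,\qquad q_s^\ell=e^{C_\ell(s)}(f_0^\ell)^{1-s}(f_1^\ell)^s .
\]
Under the density $q^\ell_s$, the variable $l_\ell$ has mean $-C_\ell'(s)$ and variance $-C_\ell''(s)$. These variances are bounded by a constant $v$, because $(f_0^\ell)^{1-s}(f_1^\ell)^s\le f_0^\ell+f_1^\ell$.

The following facts hold for every selection strategy, and also conditionally after any stopping time. First, $L^i-I^i$ is a $\Prob_i$-martingale whose increments have conditional variance at most $v$. This gives Wald's identity $\E_iL^i_\sigma=\E_iI^i_\sigma$ for integrable stopping times $\sigma$.

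Second, $\exp\{-(1-s)L_t+\sum_{k\le t}C_{\delta_k}(s)\}$ is a $\Prob_1$-martingale, and $C_\ell(1-s)\ge sD_1^\ell-vs^2/2$. With $\rho=\max_\ell e^{-C_\ell(1/2)}<1$, the maximal inequality and symmetry give
\begin{align}
\Prob_i(L_t^i\le x)&\le e^{x/2}\rho^t,\label{chern}\\
\Prob_i\Big(\min_{t\le k}(L^i_t-I^i_t)\le-x\Big)&\le e^{-x^2/(2vk)},\qquad 0\le x\le vk.\label{lowdev}
\end{align}

Third, by \eqref{chern}, $L^i$ visits any unit interval at most $e^{1/2}/(1-\rho)$ times in $\Prob_i$-mean. Sum over the unit intervals below a given level. The overshoot $\zeta$ at the first passage over that level then satisfies
\begin{equation}\label{over}
\Prob_i(\zeta>z)\le\chi(z):=\frac{e^{1/2}}{1-\rho}\sum_{j\ge0}\max_{i',\ell}\Prob_{i'}(|l_\ell|>j+z),\qquad \int_0^\infty\chi(z)\,dz<\infty .
\end{equation}

\section{Optimal Sequential Test under Usage and Horizon Constraints}

We first treat an arbitrary horizon to first order. We then solve to $o(1)$ the problem in which the budgets are replaced by sampling costs, and finally return to \eqref{P1}.

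\subsection{Finite-Horizon Solution}

For $y_0,y_1\ge0$, define
\[
m(y_0,y_1)=\inf_{0<s<1,\ \ell\in\Pi}\frac{sy_0+(1-s)y_1}{C_\ell(s)} .
\]
To first order, this is the fixed sample size needed for error probabilities $e^{-y_1}$ and $e^{-y_0}$. The function $m$ is nondecreasing, positively homogeneous and superadditive. Jensen's inequality gives $C_\ell(s)\le\min\{sD_0^\ell,(1-s)D_1^\ell\}$, so
\begin{equation}\label{mlow}
m(y_0,y_1)\ge y_i\big/\max_\ell D_i^\ell,\qquad i=0,1.
\end{equation}
For $\theta\ge0$, put
\[
G_1(\theta)=\sup_{0\le x\le h_1}\{x+\theta\, m(h_0,h_1-x)\},\qquad
G_0(\theta)=\sup_{0\le x\le h_0}\{x+\theta\, m(h_0-x,h_1)\}.
\]
Both are positively homogeneous in $\bh$. Let $\Phi_N(\bh,\bT)\in(0,\infty]$ be the value of the following linear program in the variables $n_i^\ell\ge0$, where $N$ may be any positive real number:
\begin{equation}\tag{P2}\label{P2}
\begin{array}{ll}
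\text{minimize}&\sum_\ell(\pi_0n_0^\ell+\pi_1n_1^\ell)\\[2pt]
\text{subject to}&\sum_\ell(D_i^\ell-\theta)^+n_i^\ell+\theta N\ge G_i(\theta),\quad \theta\in\{0,D_i^1,\dots,D_i^K\},\ i=0,1,\\[2pt]
&\pi_0n_0^\ell+\pi_1n_1^\ell\le T^\ell,\quad\ell\in\Omega .
\end{array}
\end{equation}
For $N=\infty$, only $\theta=0$ is kept. Those constraints read $\sum_\ell D_i^\ell n_i^\ell\ge h_i$, and are the usual information bounds, as in \cite{HW}.

The constraints with $\theta>0$ express the deadline. A test that has gathered evidence $x$ for $\MH_1$ must still have $m(h_0,h_1-x)$ steps in reserve, in case the evidence turns. It must therefore reach $x$ early enough, and this forces it to use fast sensors.

We start with a quantitative form of Hayashi's converse \cite{Hayashi}, proved by his tilting argument.

\begin{lemma}\label{lem:fixed}
Let $y_0,y_1\ge0$ and $b=3\sqrt{vk}+2$. If a procedure with $\tau\le k$ has $\Prob_0(d=1)\le e^{-y_1-b}$ and $\Prob_1(d=0)\le e^{-y_0-b}$, then $k\ge m(y_0,y_1)$.
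\end{lemma}
\begin{proof}
Suppose that $k<m(y_0,y_1)$. For each $\ell$, the convex function $sy_0+(1-s)y_1-kC_\ell(s)$ is then nonnegative on $[0,1]$. So is its tangent line at a minimizer $s_\ell$. Put $q^\ell=q^\ell_{s_\ell}$. Evaluating the tangent at $0$ and at $1$ gives
\[
k\,\mathrm{KL}(q^\ell\|f_0^\ell)\le y_1,\qquad k\,\mathrm{KL}(q^\ell\|f_1^\ell)\le y_0 .
\]
Let $\mathbb Q$ be the law of the first $k$ steps when each sensor $\ell$ has density $q^\ell$. Under $\mathbb Q$, $\log(d\mathbb Q/d\Prob_0)$ is at most $y_1$ plus a centered martingale term of variance at most $vk$. Chebyshev's inequality gives
\[
\mathbb Q(d=1)\le\tfrac19+e^{y_1+3\sqrt{vk}}\,\Prob_0(d=1)\le\tfrac19+e^{-2}<\tfrac12 .
\]
In the same way $\mathbb Q(d=0)<1/2$, a contradiction.
\end{proof}

We now apply this bound at intermediate times along a typical path.

\begin{lemma}\label{lem:conv}
For large $h$ and every procedure feasible for \eqref{P1}, the numbers $n_i^\ell=\E_iU_\ell$ are feasible for \eqref{P2} with $\bh$ replaced by $(1-\varepsilon)\bh$.
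\end{lemma}
\begin{proof}
The usage constraints are immediate, and by symmetry we take $i=1$. Let $\alpha_t=\Prob_0(d=1|\mathcal F_t)$ and $\beta_t=\Prob_1(d=0|\mathcal F_t)$. Then $\alpha_te^{-L_t}$ and $\beta_t$ are nonnegative $\Prob_1$-martingales with means at most $\alpha$ and $\beta$. Let $\mathcal G$ be the event that, for all $t\le t_1$,
\[
\alpha_t\le\alpha e^{L_t+\Delta},\qquad\beta_t\le\beta e^{\Delta},\qquad|L_t-I_t^1|\le\Delta .
\]
By the maximal inequalities, $\Prob_1(\mathcal G)\ge1-2e^{-\Delta}-vt_1/\Delta^2\ge1-\varepsilon/2$.

Fix $x\in[0,h_1]$ and put $(y_0,y_1)=(1-\varepsilon/2)(h_0,h_1-x)$. Let $\sigma\le t_1$ be the first time that $I^1_t\ge(1-\varepsilon/2)x$. On $\mathcal G$ we have $L_\sigma\le(1-\varepsilon/2)x+D_{\max}+\Delta$. Since $\Delta=o(\varepsilon h)$, it follows that
\[
\alpha_\sigma\le e^{-y_1-\varepsilon h_1/4},\qquad\beta_\sigma\le e^{-y_0-\varepsilon h_0/4}.
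\]
In particular $\tau>\sigma$ on $\mathcal G$, because $\tau\le\sigma$ implies $\alpha_\sigma+\beta_\sigma=1$.

Given $\mathcal F_\sigma$, the rest of the procedure has horizon $N-\sigma$ and error probabilities $\alpha_\sigma,\beta_\sigma$. We claim that $N-\sigma\ge m(y_0,y_1)$ on $\mathcal G$. This is clear if $N-\sigma\ge m(\bh)$. Otherwise $N-\sigma=O(h)$, and Lemma~\ref{lem:fixed} applies because $\sqrt h=o(\varepsilon h)$. Hence, on $\mathcal G$,
\[
\sum_\ell(D_1^\ell-\theta)^+U_\ell+\theta N\ \ge\ I^1_\sigma+\theta(N-\sigma)\ \ge\ (1-\varepsilon/2)\{x+\theta m(h_0,h_1-x)\}.
\]
For $N=\infty$, take $\theta=0$ and omit the terms containing $N$. The left side is nonnegative off $\mathcal G$. Take expectations, and then the supremum over $x$.
\end{proof}

Next we construct a test. Call an allocation $n=(n_i^\ell)$ \emph{admissible} if, for $i=0,1$, we have $\sum_\ell D_i^\ell n_i^\ell\ge h_i$ and
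\begin{equation}\label{adm}
\sum_\ell(D_i^\ell-\theta)^+n_i^\ell+\theta N\ge(1+\varepsilon/3)G_i(\theta),\qquad\theta\in\{D_i^1,\dots,D_i^K\}.
\end{equation}
The test uses an admissible $n$, an arbitrary \emph{pilot rule} for selecting sensors, and a \emph{finishing rule} for each $i$. The latter is any selection and stopping rule that stops at the latest when $L^i\ge h_i+\Delta$. Fix an integer $B\ge1$ with $\rho^B\le e^{-3}$.

\begin{enumerate}
\item \emph{Pilot.} Take $\Delta$ samples by the pilot rule. Guess $i=1$ if $L_\Delta\ge0$, and $i=0$ otherwise.
\item \emph{Schedule.} List $\lfloor n_i^\ell\rfloor$ copies of each sensor $\ell$, in decreasing order of $D_i^\ell$. Let $x_j$ be the sum of the divergences $D_i^\ell$ of the first $j$ entries. For $j=0,1,\dots$, do the following. If $L^i_{\Delta+j}<x_j-\Delta$, go to Stage 4. Otherwise, if $L^i_{\Delta+j}\ge h_i-\Delta$ or the list is exhausted, go to Stage 3. Otherwise, sample the next entry.
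\item \emph{Finish.} Run the finishing rule for at most $B\Delta$ samples. If it stops, accept $\MH_i$. If not, go to Stage 4.
\item \emph{Fallback.} Let $j$ be the last index in Stage 2 with $L^i_{\Delta+j}\ge x_j-\Delta$; the index $0$ always qualifies. Put $y_i=h_i-x_j+2\Delta$, $y_{1-i}=h_{1-i}+2\Delta$ and $k_j=\lfloor m(y_0,y_1)\rfloor+1$. Choose $(s,\ell)$, depending only on $(i,j)$, with $k_jC_\ell(s)\ge sy_0+(1-s)y_1$. Take $k_j$ samples from sensor $\ell$. Accept $\MH_1$ if the total LLR is at least $h_1-h_0$, and $\MH_0$ otherwise.
\end{enumerate}

\begin{lemma}\label{lem:test}
For large $h$, the test has the following properties, uniformly in its ingredients.
\begin{enumerate}
\item[(a)] $\tau\le N$ and $\tau=O(h)$ on every path.
\item[(b)] Under either hypothesis, the probability of a wrong guess or of entering Stage 4 is $O(h^{-k})$ for every $k$.
\item[(c)] Stage 4 contributes $o(\alpha)$ to $\Prob_0(d=1)$ and $o(\beta)$ to $\Prob_1(d=0)$.
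\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry, consider the guess $i=1$.

(a) Stage 2 ends at the latest when $x_j\ge h_1$. Thus every index reached satisfies $j\le t_1$ and $x_j\le h_1+D_{\max}$. In particular $y_1>0$ and $\tau=O(h)$.

Let $\theta$ be the divergence of the $j$th entry, or $\max_\ell D_1^\ell$ if $j=0$. The ordering of the list gives
\[
x_j=\theta j+\sum_\ell(D_1^\ell-\theta)^+\lfloor n_1^\ell\rfloor .
\]
Put $\bh'=(1+\varepsilon/3)\bh$. Since $x_j\le h_1'$, the right side of \eqref{adm} is at least $x_j+\theta m(h_0',h_1'-x_j)$. Therefore, by superadditivity and \eqref{mlow},
\[
N-j\ge m(h_0',h_1'-x_j)-\frac{KD_{\max}}{D_{\min}}\ge m(y_0,y_1)+\frac{\varepsilon h_1/3-2\Delta}{D_{\max}}-\frac{KD_{\max}}{D_{\min}} .
\]
As $\Delta=o(\varepsilon h)$, we obtain $\tau\le\Delta+j+B\Delta+k_j\le N$.

(b) By \eqref{chern}, a wrong guess has probability at most $\rho^\Delta$. After a correct guess $L_\Delta\ge0$, so by \eqref{lowdev} the passage from Stage 2 to Stage 4 has probability at most $e^{-\Delta^2/(2vt_1)}$. The whole list has total divergence at least $h_1-KD_{\max}$, so Stage 3 starts with $L\ge h_1-2\Delta$. By \eqref{chern}, it fails to stop with probability at most $e^{3\Delta/2}\rho^{B\Delta}\le e^{-\Delta}$.

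(c) Let $E_j$ be the event that the guess is $1$ and Stage 4 is entered with index $j$. On $E_j$ we have $L_{\Delta+j}\ge x_j-\Delta$. The process $e^{-(1-s)L_t}$ is a $\Prob_1$-supermartingale, and each sample of Stage 4 multiplies its conditional mean by $e^{-C_\ell(s)}$. Hence
\begin{align*}
e^{h_1}\Prob_0(E_j,d=1)+e^{h_0}\Prob_1(E_j,d=0)
&=\E_1\big[\min(e^{h_1-L_\tau},e^{h_0});E_j\big]\\
&\le e^{sh_0+(1-s)h_1}\,\E_1\big[e^{-(1-s)L_\tau};E_j\big]\\
&\le e^{sh_0+(1-s)(h_1-x_j+\Delta)-k_jC_\ell(s)}\le e^{-\Delta}.
\end{align*}
Sum over the $O(h)$ values of $j$.
\end{proof}

\begin{theorem}\label{thm:lp}
For all sufficiently large $h$, all $(\bh,\bT)$ in the range \eqref{range} and all $N\le\infty$,
\[
\Phi_N\big((1-h^{-1/4})\bh,\bT\big)\ \le\ S_N(\bh,\bT)\ \le\ \Phi_N\big((1+h^{-1/4})\bh,\bT\big).
\]
If the left side is infinite, \eqref{P1} is infeasible. If the right side is finite, a deterministic, strictly feasible procedure achieves the upper bound.
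\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:conv}. For the upper bound, let $n'$ solve the program on the right, and put $n=n'/(1+\varepsilon/2)$. Then $n$ is admissible, and $\pi_0n_0^\ell+\pi_1n_1^\ell\le(1-\varepsilon/3)T^\ell$ for $\ell\in\Omega$.

Some sensor $\ell^*$ has $n_1^{\ell^*}\ge h_1/(KD_{\max})$. Use it for the pilot, and finish by sampling it until $L^i\ge h_i+1$. By a change of measure and Lemma~\ref{lem:test}(c), the error probabilities are at most $(e^{-1}+o(1))\alpha$ and $(e^{-1}+o(1))\beta$. By parts (a) and (b), $\tau\le N$ and
\[
\E U_\ell\le\pi_0n_0^\ell+\pi_1n_1^\ell+(1+B)\Delta\,1_{\{\ell=\ell^*\}}+O(1/h).
\]
For $\ell\in\Omega$, the last two terms are $o(\varepsilon T^\ell)$. Indeed, $T^\ell\ge\omega$, and $T^{\ell^*}\ge\pi_1n_1^{\ell^*}$ if $\ell^*\in\Omega$. So the usage constraints hold strictly. Summed over all $\ell$, these terms are $o(\varepsilon n_1^{\ell^*})$. Since $n'-n=\varepsilon n/2$, the mean $\E\tau$ is at most the objective value of $n'$.
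\end{proof}

The value $\Phi$ is homogeneous in $(N,\bh,\bT)$. It is lower semicontinuous in $N$ and in the factor multiplying $\bh$, because allocations with bounded objective have convergent subsequences. It is also convex in that factor. Consequently, in the regime \eqref{prop}, the problem \eqref{P1} is eventually infeasible if $\Phi_{\bar N}(\bar\bh,\bar\bT)=\infty$. If instead the program stays feasible when $\bar\bh$ is slightly inflated, then $S_N/M\to\Phi_{\bar N}(\bar\bh,\bar\bT)$.

\subsection{Solution with Sampling Costs up to $o(1)$}

In this subsection we assume:

\smallskip\noindent
(A) $\Omega\ne\Pi$, and no $l_\ell$ is concentrated on the integer multiples of a single number.
\smallskip

For $\lambda\in[0,\infty)^\Omega$, set $c_\ell=1+\lambda_\ell$ on $\Omega$ and $c_\ell=1$ elsewhere. Let $J_N(\lambda)$ be the infimum of $\E\sum_{t\le\tau}c_{\delta_t}$ under the error and horizon constraints alone. Define the price of evidence and the regret of a sensor by
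\[
u_i=u_i(\lambda)=\min_\ell c_\ell/D_i^\ell,\qquad r_i^\ell=c_\ell-u_iD_i^\ell\ge0 .
\]
By (A), $1/D_{\max}\le u_i\le1/D_{\min}$. Wald's identity becomes
\begin{equation}\label{wald}
\E_i\sum_{t\le\sigma}c_{\delta_t}=u_i\,\E_iL^i_\sigma+\E_i\sum_{t\le\sigma}r_i^{\delta_t}.
\end{equation}

The constant term has two sources: learning which hypothesis holds, and landing on the threshold. This separation is in the tradition of the renewal analyses in \cite{Lorden,Keener80}. Here the landing is itself a control problem, because the choice of sensor affects the overshoot. With $\varphi(y)=y+e^{-y}-1\ge0$, put
\begin{align}
R_k(\lambda)&=\min_{\delta}\ \sum_i\pi_i\,\E_i\sum_{t\le k}r_i^{\delta_t},\label{Rk}\\
g_i(y)&=\inf_{\delta,\ \E_i\sigma<\infty}\E_i\Big[\sum_{t\le\sigma}r_i^{\delta_t}+u_i\,\varphi(y+L^i_\sigma)\Big].\label{g}
\end{align}
Neither problem involves $\alpha$, $\beta$, $\bT$ or $N$.

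\begin{lemma}\label{lem:const}
There are constants $\Gamma$ and $\bar\lambda$ such that the following hold, with all limits uniform in $\lambda$.
\begin{enumerate}
\item[(a)] $R_k(\lambda)$ increases to a finite limit $R(\lambda)$ as $k\to\infty$.
\item[(b)] $g_i$ is $\Gamma$-Lipschitz and $0\le g_i(y)\le\Gamma(1+y^+)$. For every strategy, $\sum_{k\le t}r_i^{\delta_k}+g_i(y+L_t^i)$ is a $\Prob_i$-submartingale.
\item[(c)] $g_i(y)$ has a limit $\gamma_i(\lambda)$ as $y\to-\infty$.
\item[(d)] The infimum in \eqref{g} is attained by a rule that stops at the latest when $y+L^i\ge\Gamma$. For this rule, $\xi_i(y)=\E_ie^{-y-L^i_\sigma}$ is at most $\Gamma$ and tends to $1$ as $y\to-\infty$.
\item[(e)] $u_i$, $R$ and $\gamma_i$ are continuous in $\lambda$, and do not change when each $\lambda_\ell$ is replaced by $\min(\lambda_\ell,\bar\lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See the Appendix.
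\end{proof}

We can thus define the bounded, continuous, nonnegative function
\[
\kappa(\lambda)=R(\lambda)+\pi_0\gamma_0(\lambda)+\pi_1\gamma_1(\lambda).
\]

\begin{lemma}\label{lem:low}
Uniformly in $\lambda$, $\ J_\infty(\lambda)\ge\sum_i\pi_iu_ih_i+\kappa(\lambda)-o(1)$.
\end{lemma}
\begin{proof}
By monotonicity of $J_\infty$ and Lemma~\ref{lem:const}(e), we may assume that all $\lambda_\ell\le\bar\lambda$. Take a procedure that meets the error constraints. On $\{d=0\}$, prolong it with an unconstrained sensor until $L\ge2h_1$. Call the resulting stopping time $\sigma$, and put $Y_t=L_t-h_1$. Then
\[
\E_1e^{-Y_\sigma}\le e^{h_1}\big(\Prob_0(d=1)+e^{-2h_1}\big)\le1+\alpha .
\]
Since $\Prob_1(L_\tau\le-x)\le e^{-x}$, the Cauchy--Schwarz inequality gives $\E_1[L_\tau^-;d=0]\le\sqrt{2\beta}$. By Wald's identity and \eqref{over}, the prolongation costs $O(h\beta+\sqrt\beta)=o(1)$ under $\Prob_1$. For fixed $k$, \eqref{wald} now gives
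\begin{align*}
\E_1\sum_{t\le\tau}c_{\delta_t}
&=u_1h_1+\E_1\Big[\sum_{t\le\sigma}r_1^{\delta_t}+u_1\varphi(Y_\sigma)\Big]+u_1\big(1-\E_1e^{-Y_\sigma}\big)-o(1)\\
&\ge u_1h_1+\E_1\Big[\sum_{t\le k}r_1^{\delta_t}+g_1(Y_k);\ \tau\ge k\Big]-o(1).
\end{align*}
The second line uses $u_1\varphi\ge g_1\ge0$ and optional stopping between $\sigma\wedge k$ and $\sigma$. Optional stopping applies because $g_1$ is Lipschitz and $\sigma$ is integrable.

Uniformly over the procedures, $Y_k\to-\infty$ in probability, and
\[
\Prob_1(\tau<k)\le\beta+\alpha e^{h_1/2}+\Prob_1\Big(\max_{t\le k}L_t>h_1/2\Big)\to0 .
\]
The regrets are bounded, so the cost under $\MH_1$ is at least $u_1h_1+\E_1\sum_{t\le k}r_1^{\delta_t}+\gamma_1-o(1)$, however the selection is continued after $\tau$. The symmetric bound holds under $\MH_0$. Averaging the two, with a common continuation, gives the claim with $R_k$ in place of $R$. Let $k\to\infty$.
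\end{proof}

\begin{lemma}\label{lem:up}
Let $n$ be admissible for $N\le\infty$, with $\sum_\ell D_i^\ell n_i^\ell=h_i$ for $i=0,1$. Uniformly in such $(n,N)$ and in $\lambda$ with $\max_\ell c_\ell\le h^2$,
\[
J_N(\lambda)\le\sum_i\pi_i\sum_\ell c_\ell n_i^\ell+\kappa(\lambda)+o(1).
\]
\end{lemma}
\begin{proof}
Fix $\eta\in(0,1)$ and run the four-stage test. As the pilot, use a minimizer of \eqref{Rk} with $k=\Delta$. As the finishing rule, use the rule of Lemma~\ref{lem:const}(d), applied to $L^i_t-h_i-\eta$. By Lemma~\ref{lem:test}, $\tau\le N$, and the paths with a wrong guess or a fallback contribute $o(1)$ to the cost.

We analyze $\MH_1$, the other case being symmetric. Put $Y_t=L_t-h_1-\eta$. Let $\nu$ be the time at which Stage 2 ends. Let $F$ be the event that the guess is $1$ and Stage 3 is entered.

On $F$, if $L_\Delta<h_1-\Delta$, then $\nu$ is no later than the next passage over $h_1-\Delta$. Otherwise $\nu=\Delta$. Using \eqref{over} in the first case and the variance of $L_\Delta-I^1_\Delta$ in the second, we get
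\[
\E_1\big[(Y_\nu+\Delta/2)^+;F\big]\le\int_{\Delta/2}^\infty\chi(z)\,dz+\frac{2v\Delta}{h_1}\to0 .
\]
Since $\Prob_1(F)\to1$, Lemma~\ref{lem:const} yields
\begin{equation}\label{lim}
\E_1[g_1(Y_\nu);F]=\gamma_1+o(1),\qquad\E_1[\xi_1(Y_\nu);F]=1+o(1).
\end{equation}
By a change of measure, Stage 3 accepts $\MH_1$ with $\Prob_0$-probability at most $\alpha e^{-\eta}\E_1[\xi_1(Y_\nu);F]$. With Lemma~\ref{lem:test}(c), this gives $\Prob_0(d=1)\le\alpha$ for large $h$.

By \eqref{wald}, the mean cost up to time $\nu$ is at most
\[
u_1\E_1[L_\nu;F]+\E_1\sum_{t\le\Delta}r_1^{\delta_t}+\sum_\ell r_1^\ell n_1^\ell+o(1).
\]
Here $\E_1[L_\nu;F^c]=o(1)$ by the Cauchy--Schwarz inequality, since $\E_1L_\nu^2=O(h^2)$. Again by \eqref{wald}, the untruncated finishing rule started at $y$ has mean cost $g_1(y)-u_1y+u_1(1-\xi_1(y))$. Add the two costs and use \eqref{lim}. The total under $\MH_1$ is at most
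\[
u_1(h_1+\eta)+\sum_\ell r_1^\ell n_1^\ell+\E_1\sum_{t\le\Delta}r_1^{\delta_t}+\gamma_1+o(1).
\]
Now $u_1h_1+\sum_\ell r_1^\ell n_1^\ell=\sum_\ell c_\ell n_1^\ell$, and the pilot regrets average to $R_\Delta\le R$. Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

Let $n(\lambda)$ be the allocation that collects all the evidence $h_i$ from one sensor with $r_i^\ell=0$. It is admissible for $N=\infty$. Lemmas~\ref{lem:low} and \ref{lem:up} therefore give
\begin{equation}\label{Jinf}
J_\infty(\lambda)=\sum_i\pi_iu_i(\lambda)h_i+\kappa(\lambda)+o(1),\qquad\text{uniformly for }\max_\ell c_\ell\le h^2 .
\end{equation}

\subsection{Optimal Solution to the Usage-Constrained Problem}

We first remove the hypothesis of \cite[Theorem 3]{LLWL}. That hypothesis can fail. With finite alphabets and $N<\infty$, for instance, there are finitely many deterministic procedures, so the error constraints can be tight for only finitely many $(\alpha,\beta)$.

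The next result is nonasymptotic and does not use (A). Its proof adapts the lexicographic method for constrained Markov decision processes \cite{FS}. Attach to each procedure the vector
\[
p=\big(\E\tau,\ \pi_0\Prob_0(d=1),\ \pi_1\Prob_1(d=0),\ (\E U_\ell)_{\ell\in\Omega}\big).
\]
For multipliers $\mu=(\mu_0,\mu_1)$ and $\lambda$, the Bayes risk is $(1,\mu,\lambda)\cdot p$. Let $V$ be its infimum over the procedures with $\tau\le N$.

\begin{theorem}\label{thm:exact}
Let \eqref{P1} be strictly feasible, as it always is when $N=\infty$ and $\Omega\ne\Pi$. Then there are $\mu,\lambda\ge0$ with
\begin{equation}\label{dual}
S_N=V-\mu_0\pi_0\alpha-\mu_1\pi_1\beta-\lambda\cdot\bT ,
\end{equation}
and the following hold.
\begin{enumerate}
\item[(a)] A feasible procedure is optimal if and only if its Bayes risk is $V$ and every constraint with a positive multiplier is tight.
\item[(b)] The optimum is attained by drawing, before any sample is taken, one of at most $|\Omega|+3$ deterministic Bayes procedures. Each of them continues while $L_t$ lies in an interval and selects $\delta_{t+1}$ as a function of $L_t$. For $N=\infty$, neither the interval nor the function depends on $t$.
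\end{enumerate}
\end{theorem}
\begin{proof}
The attainable vectors $p$ form a convex set, so \eqref{dual} is the Lagrange multiplier theorem under Slater's condition. Every feasible procedure satisfies
\begin{equation}\label{sandwich}
V\le(1,\mu,\lambda)\cdot p\le\E\tau+\mu_0\pi_0\alpha+\mu_1\pi_1\beta+\lambda\cdot\bT=V+\E\tau-S_N .
\end{equation}
It is optimal exactly when both inequalities are equalities, which proves (a). Part (b) is proved in the Appendix.
\end{proof}

For every $\lambda\ge0$, the definition of $J_N$ gives
\begin{equation}\label{weak}
S_N\ge J_N(\lambda)-\lambda\cdot\bT .
\end{equation}
Equality holds for the multipliers of Theorem~\ref{thm:exact}, because $J_N(\lambda)\ge V-\mu_0\pi_0\alpha-\mu_1\pi_1\beta$. Put
\[
\Psi(\lambda)=\pi_0u_0(\lambda)h_0+\pi_1u_1(\lambda)h_1-\lambda\cdot\bT .
\]
When $\Omega\ne\Pi$, linear programming duality gives $\max_{\lambda\ge0}\Psi(\lambda)=\Phi_\infty(\bh,\bT)<\infty$.

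In the regime \eqref{prop}, write $\Psi=M\bar\Psi$ and $\bar\Phi=\Phi_\infty(\bar\bh,\bar\bT)$. Let $\Lambda^*$ be the set of maximizers of $\bar\Psi$. It is compact, since the $u_i$ are bounded and $\bar\bT$ is positive. Define the \emph{critical horizon}
\[
\bar N_c=\min\{\bar N:\ \Phi_{\bar N}(\bar\bh,\bar\bT)=\bar\Phi\}.
\]
It is finite, and is itself the value of a linear program in $(\bar N,n)$.

\begin{theorem}\label{thm:main}
Assume (A).
\begin{enumerate}
\item[(a)] Uniformly over the range \eqref{range},
\[
S_\infty(\bh,\bT)=\max_{\lambda\ge0}\{\Psi(\lambda)+\kappa(\lambda)\}+o(1).
\]
\item[(b)] In the regime \eqref{prop}, if $\bar N_c<\bar N\le\infty$, then
\[
S_N=M\bar\Phi+\max_{\lambda\in\Lambda^*}\kappa(\lambda)+o(1).
\]
In particular, $S_N-S_\infty\to0$.
\item[(c)] In the regime \eqref{prop}, if $\bar N<\bar N_c$, then $\liminf(S_N-S_\infty)/M>0$.
\end{enumerate}
\end{theorem}
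\begin{proof}
(a) The maximum is attained in $[0,\bar\lambda]^\Omega$, by Lemma~\ref{lem:const}(e). The lower bound follows from \eqref{weak} and Lemma~\ref{lem:low}. For the upper bound, take $\lambda$ from Theorem~\ref{thm:exact}. A test that uses only an unconstrained sensor shows that $\lambda\cdot\bT\le J_\infty(\lambda)=O(h)$. Hence $\max_\ell c_\ell\le h^2$ for large $h$. Now apply \eqref{Jinf} and the equality case of \eqref{weak}.

(b) The lower bound follows from $S_N\ge S_\infty$ and (a). For the upper bound, let $n^*$ solve \eqref{P2} with horizon $M\bar N_c$. It also solves the infinite-horizon program, so $\sum_\ell D_i^\ell n_i^{*\ell}=h_i$. For a small fixed $\eta\in(0,1)$ and each $\theta\in\{D_i^1,\dots,D_i^K\}$,
\begin{equation}\label{slack}
(1-\eta)\sum_\ell(D_i^\ell-\theta)^+n_i^{*\ell}+\theta N\ge(1-\eta)G_i(\theta)+\theta M(\bar N-\bar N_c)\ge(1+\eta)G_i(\theta).
\end{equation}

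Adding $O(h)$ samples of an unconstrained sensor to $(1-\eta)n^*$ shows that $\Phi_N((1+\eta)\bh,(1-\eta)\bT)=O(h)$. By Theorem~\ref{thm:lp}, \eqref{P1} is then strictly feasible for large $M$, and $J_N(\lambda)\le O(h)+(1-\eta)\lambda\cdot\bT$ for all $\lambda$. Take $\lambda$ from Theorem~\ref{thm:exact}. Since $J_N(\lambda)=S_N+\lambda\cdot\bT$, we get $\lambda\cdot\bT=O(h)$, so $\lambda$ is bounded.

By \eqref{slack}, the allocation $(1-\eta)n^*+\eta\,n(\lambda)$ is admissible. Apply Lemma~\ref{lem:up} to it, and use the fact that $n^*$ meets the budgets. This gives
\begin{equation}\label{pen}
S_N=J_N(\lambda)-\lambda\cdot\bT\le M\bar\Phi-\eta M\big(\bar\Phi-\bar\Psi(\lambda)\big)+\kappa(\lambda)+o(1).
\end{equation}
Since $\kappa$ is bounded, comparison with the lower bound shows that $0\le\bar\Phi-\bar\Psi(\lambda)=O(1/M)$. So $\lambda$ approaches $\Lambda^*$. The upper bound follows from \eqref{pen} and the continuity of $\kappa$.

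(c) Theorem~\ref{thm:lp} and lower semicontinuity give $\liminf S_N/M\ge\Phi_{\bar N}(\bar\bh,\bar\bT)>\bar\Phi$. By (a), $S_\infty/M\to\bar\Phi$.
\end{proof}

Part (a) also covers fixed budgets, the setting of the experiments in \cite{LLWL}. Let $D_i^\circ=\max_{\ell\notin\Omega}D_i^\ell$. Then $u_i(\lambda)\le1/D_i^\circ$, with equality for large $\lambda$. As $h\to\infty$, the maximizers in (a) approach the set where equality holds for both $i$. Therefore
\[
S_\infty=\frac{\pi_0h_0}{D_0^\circ}+\frac{\pi_1h_1}{D_1^\circ}+\max\Big\{\kappa(\lambda)-\lambda\cdot\bT:\ \lambda\ge0,\ 1+\lambda_\ell\ge\max_i\frac{D_i^\ell}{D_i^\circ}\ \ (\ell\in\Omega)\Big\}+o(1).
\]
This identifies the constant that the approximate bound \cite[Proposition 1]{LLWL} leaves undetermined.

\section{Parameters of the Optimal Sequential Test}

In \cite{LLWL}, the multipliers are sought by gradient ascent on a dual function, following \cite{FZ}. The expansions above show where the exact multipliers lie.

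\begin{proposition}
Assume (A), and let $\mu,\lambda\ge0$ satisfy \eqref{dual}. In the setting of Theorem~\ref{thm:main}(b), the distance from $\lambda$ to $\Lambda^*$ is $O(1/M)$. For $N=\infty$, uniformly over \eqref{range},
\[
\mu_0=\frac{\pi_1u_1(\lambda)+o(1)}{\pi_0\alpha},\qquad\mu_1=\frac{\pi_0u_0(\lambda)+o(1)}{\pi_1\beta}.
\]
\end{proposition}
\begin{proof}
We showed that $\bar\Phi-\bar\Psi(\lambda)=O(1/M)$. The function $\bar\Psi$ is concave and piecewise linear, so it falls at least linearly with the distance from $\Lambda^*$. This proves the first claim.

For $|s|\le1$, let $J(s)$ be $J_\infty(\lambda)$ with $\alpha$ replaced by $\alpha e^{-s}$. Then $J(s)\ge V-\mu_0\pi_0\alpha e^{-s}-\mu_1\pi_1\beta$, with equality at $s=0$. By \eqref{Jinf},
\[
\pi_1u_1s+o(1)=J(s)-J(0)\ge\mu_0\pi_0\alpha(1-e^{-s}).
\]
Use small $s$ of both signs. The argument for $\mu_1$ is symmetric.
\end{proof}

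\section{Examples}

\subsection{No Usage Constraints}

Let $D=\max_\ell D_1^\ell$. Superadditivity and \eqref{mlow} give $m(h_0,h_1-x)\le m(\bh)-x/D$. Hence $G_1(\theta)\le(1-\theta/D)h_1+\theta m(\bh)$ for $\theta\le D$, with equality at $\theta=D$. The same holds for $i=0$. Thus the constraint of \eqref{P2} with the largest $\theta$ always reads $N\ge m(\bh)$.

If $\Omega=\emptyset$, using the fastest sensor under each hypothesis then satisfies all the other constraints. So $\bar N_c=m(\bar\bh)$. Under (A), any deadline that exceeds the fixed sample size by a constant factor costs $o(1)$ samples.

\subsection{Budgets Change the Feasible Horizon}

Take two Gaussian mean-shift sensors. The first has divergence $D$ and budget $T$. The second is unconstrained and has divergence $qD$, with $q\le1/2$. Let $h_0=h_1=b$. Then $m(y_0,y_1)=(\sqrt{y_0}+\sqrt{y_1})^2/D$, and
\[
G_i(qD)=b\max_{0\le z\le1}\{1-z^2+q(1+z)^2\}=\frac{b}{1-q}.
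\]
So \eqref{P2} is feasible exactly when
\[
N\ge\max\Big\{\frac{4b}{D},\ \frac{b}{q(1-q)D}-\frac{1-q}{q}\,T\Big\}.
\]
For $q=0.1$, the second sensor alone needs a horizon of $40\,b/D$ to first order. Any fixed positive budget for the first sensor, however small, lowers this to about $11.1\,b/D$.

\subsection{A Feasible Horizon Can Be Costly}

Let sensor 2 be unconstrained, with $D_0^2=D_1^2=D$. Let sensor 1 have $D_1^1>D_0^1>D$ and budget $T\le\min_i\pi_ih_i/D_i^1$. Without a deadline, \eqref{P2} spends the whole budget under $\MH_1$.

For $N\ge m(\bh)$, the deadline requires $n_i^1\ge z_i:=(G_i(D)-DN)^+/(D_i^1-D)$. The program is feasible exactly when $\pi_0z_0+\pi_1z_1\le T$, and then
\[
\Phi_N-\Phi_\infty=\pi_0z_0\,(D_1^1-D_0^1)/D .
\]
This gap can be positive and finite. Take $h_0=h_1=b$ and $N=(1-\eta)b/D$. Since $b\le G_i(D)\le b+Dm(\bh)$, the $z_i$ are positive and arbitrarily small when $\eta$ and $D$ are small. The deadline then diverts budget to the hypothesis under which it saves less time.

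\section{Conclusions}

We have made the optimality theorem of \cite{LLWL} valid for every strictly feasible instance, and described the feasible instances and their first-order cost by a linear program. Under (A), the optimal sample size is known up to $o(1)$ without a deadline and above the critical horizon. The constant is given by two one-dimensional control problems and is not, in general, in closed form. At and below the critical horizon, only the first-order term is obtained here, and the next term remains open.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:const}]
Let $\ell_i$ be a sensor with $r_i^{\ell_i}=0$. Its cost is at most $\bar r=D_{\max}/D_{\min}$.

\emph{Step 1: learning.} For any prior and any strategy, the more probable hypothesis after $t$ samples is wrong with probability at most $\E_1e^{-L_t/2}\le\rho^t$. Selecting $\ell_i$ when $\MH_i$ is more probable therefore has mean regret at most $\bar r\rho^t$ at step $t+1$. Hence
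\[
0\le R_{k'}-R_k\le\bar r\rho^k/(1-\rho),\qquad k'\ge k,
\]
which proves (a). Each $R_k$ is continuous in $\lambda$, so $R$ is too. From any posterior, the optimal remaining regret is at most $\bar r/(1-\rho)$. Backward induction therefore never selects a sensor with $\min_ir_i^\ell>\bar r/(1-\rho)$.

\emph{Step 2: bounds on $g_i$.} Take $i=1$ and drop this index, also from $\E_1$. Put $Y_t=y+L_t$. For $y\ge0$, stopping at once gives $g(y)\le uy$. For $y<0$, sampling $\ell_1$ until $Y\ge0$ gives $g(y)\le u\int_0^\infty\chi$. By \eqref{wald},
\[
g(y)=u(y-1)+W(ue^{-y}),\qquad W(z)=\inf_{\delta,\sigma}\E\Big[\sum_{t\le\sigma}c_{\delta_t}+ze^{-L_\sigma}\Big].
\]
The function $W$ is finite and jointly concave in $(c,z)$ on the open positive orthant. Thus $g(y)$ is jointly continuous in $(\lambda,y)$. Also, $W$ is nondecreasing, and $W(z)=z$ for $z\le1$ because each sample costs at least $1$. For $z=ue^{-y}\ge1$, its right derivative satisfies
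\[
0\le zW'(z)\le2\{W(z)-W(z/2)\}=2\{g(y)-g(y+\log2)+u\log2\}.
\]
The right side is bounded uniformly in $\lambda$, since $y\le\log u$. Hence $g$ is uniformly Lipschitz.

\emph{Step 3: the optimal rule.} Conditioning on the first step gives the Bellman equation
\[
g(y)=\min\Big\{u\varphi(y),\ \min_\ell\big[r^\ell+\E g(y+l_\ell)\big]\Big\},
\]
and with it the submartingale property. This proves (b).

Consider the rule that stops when $g(Y_t)=u\varphi(Y_t)$, and otherwise selects a minimizing sensor. It stops at the latest when $Y_t\ge\log u$, so its duration is integrable by \eqref{chern}. Until it stops, the process in (b) is a martingale. By optional stopping, the rule is optimal.

Since $g$ is bounded on the negative half-line and $\varphi(y)\to\infty$ as $y\to-\infty$, the rule never stops below some level $b_0\le0$ that is independent of $\lambda$. Thus $\xi(y)\le e^{-b_0}$. By the Lipschitz property, it never selects a sensor with $r^\ell>\Gamma\,\E|l_\ell|$.

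\emph{Step 4: large multipliers.} Choose $\bar\lambda$ so large that $\lambda_\ell\ge\bar\lambda$ implies
\[
r_i^\ell>\max\{\bar r/(1-\rho),\ \Gamma\,\E_i|l_\ell|\},\qquad i=0,1 .
\]
Truncating $\lambda$ at $\bar\lambda$ does not change $u_i$, and can only decrease the regrets. The optimal rules for the truncated vector never use a sensor whose multiplier was truncated. So they have the same value for the original vector. Hence $R_k$ and $g_i$ are unchanged by truncation, and it suffices to consider the compact cube $[0,\bar\lambda]^\Omega$.

\emph{Step 5: the limit of $g$.} Fix $\lambda$ and write $l=l_{\ell_1}$. The function $q(y)=\E g(y+l)-g(y)$ is nonnegative and Lipschitz. For $b<0$,
\[
\int_b^0q(y)\,dy=\E\Big[\int_0^{l}g(y)\,dy-\int_b^{b+l}g(y)\,dy\Big].
\]
This is bounded in $b$, by (b) and $\E l^2<\infty$. Therefore $q(y)\to0$ as $y\to-\infty$.

By the Arzel\`a--Ascoli theorem, some sequence of translates $g(y_k+\cdot)$, with $y_k\to-\infty$, converges locally uniformly. By dominated convergence, the limit $f$ is a bounded continuous solution of $f(y)=\E f(y+l)$. The Choquet--Deny theorem \cite[Ch.~XI]{Feller} states that such a solution is constant when $l$ is nonarithmetic. Call the constant $\gamma$.

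Given $\eta,z>0$, we can thus find $b$ with $b+z<b_0$ such that $|g-\gamma|<\eta$ on $[b,b+z]$. By joint continuity, this remains true, with the same $\gamma$, for all $\lambda'$ near $\lambda$.

For such $\lambda'$ and any $y<b$, let $\sigma_b$ be the first time that $Y\ge b$. The optimal rule does not stop before $\sigma_b$, so $g(y)\ge\E g(Y_{\sigma_b})$ under that rule. Under a sensor with zero regret, $g(y)\le\E g(Y_{\sigma_b})$. Applying \eqref{over} to both inequalities gives
\[
|g(y)-\gamma|\le\eta+\Gamma\Big(2\chi(z)+\int_z^\infty\chi\Big),\qquad y<b .
\]
The right side is arbitrarily small. So the limit $\gamma(\lambda)$ exists and is continuous, and the convergence is uniform on the cube by compactness. This proves (c) and (e).

\emph{Step 6: the limit of $\xi$.} Use the optimal rule for $y$ in the problem started at $y+s$. This gives
\[
g(y+s)\le g(y)+u\{s+(e^{-s}-1)\xi(y)\}.
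\]
For fixed $s$, $g(y+s)-g(y)\to0$ uniformly in $\lambda$ as $y\to-\infty$. Small $s$ of both signs now show that $\xi(y)\to1$ uniformly. This completes (d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
An \emph{action} is either a sensor or a terminal decision. A \emph{menu} $A$ assigns to each time $t$ and LLR value $x$ a nonempty set of actions, in a Borel way. For $N<\infty$, it allows only decisions at $t=N$. For $N=\infty$, it does not depend on $t$, and allows only decisions outside a bounded interval.

Let $\mathcal P(A)$ be the closure of the set of vectors $p$ of the procedures that follow $A$. By \eqref{chern}, these procedures have uniformly geometric tails for $\tau$, from any starting state. So $\mathcal P(A)$ is compact and convex.

\emph{Step 1: faces.} Let $w\in\mathbb R^{|\Omega|+3}$. Minimize $w\cdot p$ over the procedures that follow $A$ by dynamic programming. For $N=\infty$, value iteration converges uniformly because of the geometric tails. Let $b_t(x,a)\ge0$ be the excess of action $a$ over the minimum in the Bellman equation, and let $a_t$ be the action taken at time $t$. Telescoping gives
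\begin{equation}\label{gap}
w\cdot p-\min_{p'\in\mathcal P(A)}w\cdot p'=\E\sum_{t=0}^\tau b_t(L_t,a_t).
\end{equation}
Let $A^w$ be the menu of actions in $A$ with zero excess. We claim that $\mathcal P(A^w)$ is the face of $\mathcal P(A)$ on which $w\cdot p$ is minimal. One inclusion is clear from \eqref{gap}.

For the other, take procedures whose gaps $\epsilon_k$ in \eqref{gap} tend to zero. Under any procedure, the law of $L_t$ is bounded above by the finite measure $\nu_t$ obtained by summing its laws over the $K^t$ fixed sensor sequences. So, for every $\eta>0$, the probability of an action outside $A^w$ at time $t$ is at most
\[
\epsilon_k/\eta+\nu_t\{x:\ 0<b_t(x,a)<\eta\text{ for some }a\}.
\]
Letting $k\to\infty$ and then $\eta\to0$ shows that this probability tends to zero. Since $\E\tau$ is bounded, so does the probability of the event $E_k$ that the $k$th procedure ever leaves $A^w$.

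Modify the procedure so that it follows $A^w$ from the first such moment. The two versions agree off $E_k$. By uniform integrability, their vectors $p$ differ by $o(1)$. This proves the claim.

\emph{Step 2: the Bayes menu.} Now take $w=(1,\mu,\lambda)$ and allow all procedures with $\tau\le N$. We use the standard solution of the Bayes problem \cite[Sections III-A and III-B]{LLWL}. As a function of the posterior $\pi$ of $\MH_1$, the optimal remaining risk is the minimum of $\mu_1\pi$, $\mu_0(1-\pi)$ and a continuation cost. The continuation cost is the least value, over $\ell$, of $c_\ell$ plus the expected remaining risk after a sample from $\ell$. It is concave and at least $1$, and it is independent of time when $N=\infty$.

A concave function that is positive at one end of $[0,1]$ is negative beyond its first zero. Apply this to the continuation cost minus each of the two stopping costs. It follows that continuing is optimal on an interval, possibly empty, that is bounded away from $0$ and $1$. In the interior of this interval, stopping is not optimal. The actions with zero excess thus form a menu $A^*$, and every deterministic selection from $A^*$ has the interval form stated in the theorem.

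The remaining risk is bounded and $\E\tau<\infty$, so \eqref{gap} holds with minimum $V$. The argument of Step 1 then shows that, if $w\cdot p^{(k)}\to V$, the distance from $p^{(k)}$ to $\mathcal P(A^*)$ tends to zero. Only the uniform integrability of the unmodified stopping times needs a substitute. All costs are nonnegative, so $\E[\tau;E_k]$ is at most the Bayes cost that the unmodified procedure incurs on $E_k$. That cost equals $\epsilon_k$ plus the cost of the modified procedure on $E_k$, and so tends to zero.

\emph{Step 3: conclusion.} By \eqref{sandwich}, a minimizing sequence for \eqref{P1} has $w\cdot p^{(k)}\to V$. It therefore has a limit point $p^*\in\mathcal P(A^*)$. This point meets the constraints and has first coordinate $S_N$. The set $\mathcal P(A^*)$ lies in a hyperplane of $\mathbb R^{|\Omega|+3}$. By the theorems of Minkowski and Carath\'eodory, $p^*$ is a convex combination of at most $|\Omega|+3$ of its extreme points.

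An extreme point of a compact convex set with more than one point lies in an exposed face of lower dimension. Applying Step 1 finitely many times, we reach a submenu $A$ of $A^*$ for which $\mathcal P(A)$ consists of that extreme point alone. Always taking the first action of $A$, in a fixed order, gives a deterministic procedure of the stated form that attains it. The corresponding lottery attains $p^*$.
\end{proof}

\end{document}
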